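# How much log-volume survives a tournament?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tournament pivoting selects $k$ columns of a matrix that is split into $p$ blocks, by repeatedly selecting $k$ columns from small pools. If all singular values are at least one, then Businger-Golub QR and Gu-Eisenstat QR, applied to the whole matrix, come within a constant factor of the maximal log-volume. We determine the worst-case factor when they are applied inside a tournament. For Gu-Eisenstat QR and large $k$, it has order $\sqrt p$ for two rounds and order $p^{2/3}$ for a flat tree. For a binary tree it is $p\,2^{-\sqrt{2\log_2p}}$, up to logarithmic factors. With Businger-Golub QR, the two-round factor drops to order $\sqrt{p/\log p}$. This is better than exact volume maximization in every pool, and for $p\le k/\log k$ no rule for reducing the blocks improves on it by more than a constant. Since a two-round tournament is the distributed greedy algorithm, this improves that algorithm's guarantee for Gaussian information gain.

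## 1. Introduction

Ipsen and Saibaba [11] analyze column subset selection through the submodularity of the log-volume. For matrices with singular values at least one, they bound the relative error in the log-volume by 37 percent for Businger-Golub QR [3] and by 50 percent for Gu-Eisenstat QR [8]. In closing, they note a resemblance between distributed greedy maximization [13] and tournament pivoting [5].

This suggests a question. *What becomes of the relative error when these algorithms are composed in a tournament, and does the shape of the tournament matter?*

The relative error can approach 100 percent, so we study the *loss factor*, the maximal log-volume divided by the log-volume found. It depends strongly on the shape, and it is smaller than submodularity predicts. The reason is a property of determinants: a set of columns that makes another column nearly redundant continues to do so, at a proportional cost, when it is included with a small weight.

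### 1.1. Contributions

The table shows the worst-case order of the loss factor for $p$ blocks and sufficiently large $k$. The binary row is accurate up to powers of $\log p$.

| Tournament | Gu-Eisenstat, or exact maximal volume | Businger-Golub |
|---|---|---|
| two rounds | $\sqrt p$ | $\sqrt{p/\log p}$ |
| flat tree | $p^{2/3}$ | not determined here |
| binary tree | $p\,2^{-\sqrt{2\log_2p}}$ | $p\,2^{-\Theta(\sqrt{\log p})}$ |

1. For two rounds, we prove matching upper and lower bounds (Theorems 3.1 and 3.2). With $\bar p=\min\{p,k\}$, the bound for distributed greedy improves from $O(\min\{p,\sqrt k\})$ to $O(\sqrt{\bar p/\log\bar p})$.
2. For $p\le k/\log k$, Businger-Golub QR is optimal, up to a constant, among all rules that reduce each block separately to $k$ columns (Theorem 3.4). Exact volume maximization is not.
3. Binary tournaments lose a factor $p^{1-o(1)}$ with either algorithm (Theorems 4.1 and 4.2).
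4. Flat tournaments with Gu-Eisenstat QR lose a factor of at most $9p^{2/3}$, and this order is attained (Theorems 5.1 and 5.2). Thus the flat tree is safer than the binary tree, which reverses the ranking by the singular value bounds in [5].

### 1.2. Overview

We first define tournaments and derive the tools for the upper bounds (Section 2). Then we treat two rounds (Section 3), binary trees (Section 4) and flat trees (Section 5), and list open questions (Section 6). The matrices for the lower bounds are constructed in the appendix.

### 1.3. Notation

Let $X\in\mathbb R^{m\times n}$ have rank $n$ and $\sigma_n(X)\ge1$. Any full column-rank matrix can be scaled to satisfy this. Then $X^TX=I+V^TV$ for a matrix $V$ with columns $v_1,\dots,v_n$. Conversely, any list of vectors $v_i$ arises from $X=\begin{bmatrix}V\\ I\end{bmatrix}$. Logarithms without a subscript are natural.

For weights $x\in[0,1]^n$ define
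$$M(x)=I+\sum_i x_iv_iv_i^T,\qquad f(x)=\log\det M(x).$$
The *leverage* and *gain* of column $i$ are
$$\ell_i(x)=v_i^TM(x)^{-1}v_i,\qquad g_i(x)=\log(1+\ell_i(x)).$$
Both are non-increasing in $x$. We identify a set $S$ with its indicator vector, so that
$$f(S)=\log\det(X_S^TX_S)=2\log\operatorname{vol}(X_S).$$
For $y\notin S$ and $i\in S$,
$$f(S+y)-f(S)=g_y(S),\qquad f(S)-f(S-i)=-\log(1-\ell_i(S)).\tag{1}$$
Let $T$ maximize $f$ among sets of $k$ columns, and assume $f^*=f(T)>0$.

These quantities depend only on $X^TX$. Hence the results also apply to selecting principal submatrices of a matrix $A\succeq I$ by pivoted or strong rank-revealing Cholesky [11, Section 6]. This includes the Gaussian information gain, where $A=I+\sigma^{-2}K$ for a kernel matrix $K$.

## 2. Tournaments

We define the three tournaments (Section 2.1), review existing work (Section 2.2), and show how weights produce upper bounds on $f^*$ (Section 2.3).

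### 2.1. Games and trees

A *game* receives a pool of at least $k$ columns and returns $k$ *winners*. The other columns in the pool are *losers*.

- A *greedy game* adds a column of largest gain $k$ times. This is Businger-Golub QR [11, Section 4].
- An *interchange game* starts from any $k$ columns of the pool and makes swaps that increase $f$, until none is left. This is Gu-Eisenstat QR with relaxation factor one [11, Section 5].
- An *exact game* returns a set of maximal volume in the pool. We regard it as an interchange game with the best possible start.

**Definition 2.1.** Partition the columns into $p\ge2$ blocks, each with at least $k$ columns.

- A *two-round tournament* plays one game on each block, and a final game on all winners.
- A *binary tournament*, for $p=2^D$, plays one game of height $0$ on each block. The pool of a game of height $j\ge1$ consists of the winners of its two children in a complete binary tree.
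- A *flat tournament* plays game $1$ on block $1$, and game $j$ on block $j$ together with the winners of game $j-1$.

The *value* $k\alpha$ of a tournament is the largest $f(S)$ over the winner sets $S$ of all its games. The *loss factor* is $\Lambda=f^*/(k\alpha)$.

Returning the best winner set is the usual safeguard in distributed greedy algorithms [2]. It is automatic if the games are exact, or if each interchange game starts from its best incoming winner set. For two rounds, omitting it costs at most a factor of two, by the bounds in [11].

### 2.2. Existing work

Tournament pivoting for rank-revealing QR was introduced in [5]. Its singular value bounds grow exponentially with the depth of the tree, so they are much weaker for flat trees than for binary trees.

For non-decreasing submodular functions, two greedy rounds have loss factor $O(p)$ [13] and $O(\sqrt k)$ [2]. Two exact rounds have worst-case loss factor $\min\{p,k\}$ [13]. For coverage functions, no rule for reducing the blocks beats order $\sqrt k/\log k$ [9]. Constant factors are possible with random partitions [2, 14] or threshold rules [1]. Here the partition is arbitrary.

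Composable core-sets approximate the maximal determinant within a factor $k^{O(k)}$ [7, 10]. This is an absolute error of $O(k\log k)$ in the log-volume, and it implies no relative bound. The lower bound in [10] hides a useful direction among nearly orthogonal vectors, and we use that idea in Theorem 3.4.

The weighted function $f(x)$ is the softmax extension in [6]. Leverage inequalities at locally optimal sets are used for D-optimal design in [12].

### 2.3. Certificates from weights

The first lemma is the standard consequence of submodularity.

**Lemma 2.2.** *If $S$ wins a greedy or interchange game and $y$ loses it, then $g_y(S)\le f(S)/k\le\alpha$. In an interchange game, also*
$$\ell_i(S)\ge\frac{\ell_y(S)}{1+\ell_y(S)},\qquad i\in S.\tag{2}$$

*Proof.* In a greedy game, the gains of the pivots are non-increasing and sum to $f(S)$, and $g_y(S)$ is at most the last one.

In an interchange game, for every $i\in S$,
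$$g_y(S)\le g_y(S-i)\le f(S)-f(S-i).$$
With (1), this gives (2). By submodularity, the right sides sum over $i\in S$ to at most $f(S)$. ∎

**Lemma 2.3.** *Let $\Omega\succeq M(S)$, and let $\log(1+v_y^T\Omega^{-1}v_y)\le\beta$ for all $y\in T-S$, where $\beta\ge0$. Then $f^*\le\log\det\Omega+k\beta$.*

*Proof.* We have $M(T)\preceq\Omega+\sum_{y\in T-S}v_yv_y^T$. Each rank-one term raises the log-determinant by at most $\beta$. ∎

In Sections 3 and 4 we apply Lemma 2.3 with $\Omega=M(x)$ and $S=\{i:x_i=1\}$. The weights are built with the next lemma, which goes beyond submodularity.

**Lemma 2.4 (Damping).** *Let $0<w\le1$ and $\gamma\ge0$, and suppose $g_i(x)\le\gamma$ for all $i\in S$ with $x_i<1$. Obtain $x'$ from $x$ by raising $x_i$ to $\max\{x_i,we^{-\gamma}\}$ for each $i\in S$. Then*
$$f(x')\le f(x)+w\gamma|S|,\qquad g_y(x')\le\gamma+g_y(S)/w\quad\text{for all }y.$$

*Proof.* Concavity of the log-determinant gives
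$$f(x')-f(x)\le\sum_i(x_i'-x_i)\ell_i(x)\le|S|\,we^{-\gamma}(e^\gamma-1)\le w\gamma|S|.$$
Since $M(x')\succeq we^{-\gamma}M(S)$, we have $\ell_y(x')\le e^\gamma\ell_y(S)/w$. The second claim now follows from Bernoulli's inequality, in the form
$$\log(1+e^\gamma\ell/w)\le\gamma+\log(1+\ell/w)\le\gamma+\log(1+\ell)/w,\qquad\ell\ge0.\tag{3}$$
∎

## 3. Two-round tournaments

We bound the loss factor (Section 3.1), and show that the bounds cannot be improved (Section 3.2). Throughout, $\bar p=\min\{p,k\}\ge2$.

### 3.1. Upper bounds

**Theorem 3.1.** *A two-round tournament of greedy or interchange games satisfies*
$$\Lambda\le2+2\sqrt{\bar p}.$$
*If the games of the first round are greedy, then*
$$\Lambda\le2+4\sqrt{\bar p/\log\bar p}.$$

*Proof.* Start with $x$ equal to the indicator vector of the final winners. Then $f(x)\le k\alpha$, and the losers of the final game have gain at most $\alpha$.

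At most $\bar p$ blocks meet $T$. For each of them, apply Lemma 2.4 to its winners, with $\gamma=\alpha$. This adds at most $wk\alpha$ to $f(x)$, and leaves the losers of the block with gain at most $\alpha+\alpha/w$. Lemma 2.3 gives $\Lambda\le2+\bar pw+1/w$. Choose $w=\bar p^{-1/2}$.

For a greedy game, we damp only a prefix of the winners. Fix $\lambda>1$, and for $0<t\le k$ let $G(t)$ be the gain of pivot number $\lceil t\rceil$. Then $G$ is non-increasing and $\int_0^kG\le k\alpha$. Since $\int_{k/\lambda}^k dt/t=\log\lambda$, some $t\in[k/\lambda,k]$ satisfies
$$tG(t)\le\frac{k\alpha}{\log\lambda}.$$
Moreover, $G(t)\le k\alpha/t\le\lambda\alpha$.

Let $S$ consist of the first $\lceil t\rceil-1$ pivots. Every loser $y$ of the block has $g_y(S)\le G(t)$. If $G(t)=0$, these losers have $v_y=0$ and nothing needs to be done. Otherwise apply Lemma 2.4 to $S$, with $\gamma=\alpha$ and $w=G(t)/(\lambda\alpha)$. This adds at most $k\alpha/(\lambda\log\lambda)$ to $f(x)$, and leaves the losers with gain at most $(1+\lambda)\alpha$. Hence
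$$\Lambda\le2+\lambda+\frac{\bar p}{\lambda\log\lambda}.$$
Choose $\lambda=2\sqrt{\bar p/\log\bar p}$, and use $\log\lambda\ge\frac14\log\bar p$. ∎

### 3.2. Lower bounds

Both orders in Theorem 3.1 are attained. So the worst case of exact games exceeds that of greedy games by an unbounded factor.

**Theorem 3.2.** *Let $p,k\ge4$ be powers of two. There are matrices with $p$ blocks of at most $2k$ columns for which*

*(a) every two-round tournament of interchange games has $\Lambda\ge\sqrt{\bar p}/6$;*

*(b) every two-round tournament of greedy games has $\Lambda\ge c\sqrt{\bar p/\log\bar p}$, where $c>0$ is an absolute constant.*

*Proof.* See Appendix A.1. ∎

**Remark 3.3.** On the matrix for part (a), the greedy tournament is optimal once $\bar p\ge64$. Refining its first-round winners by Gu-Eisenstat swaps increases their volume in the blocks, yet reduces the final log-volume by a factor of order $\sqrt{\bar p}$.

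Next we allow any first-round rule. It may be randomized and computationally unbounded, but it sees only the columns of its own block.

**Theorem 3.4.** *Let $p,k\ge4$ be powers of two with $p\le k/\log k$. For every rule that keeps $k$ columns of each block, there is a matrix with $p$ blocks such that the best set $S$ of $k$ kept columns satisfies*
$$\mathbb E f(S)\le C\sqrt{(\log p)/p}\;f^*,$$
*where $C$ is an absolute constant.*

*Proof.* See Appendix A.2. ∎

## 4. Binary tournaments

In a binary tree, the damping factors multiply along each path. This limits the saving over the factor $p$ (Theorem 4.1), and the limit is real (Theorem 4.2).

**Theorem 4.1.** *A binary tournament of greedy or interchange games on $p=2^D$ blocks satisfies*
$$\Lambda\le34\sqrt D\;p\,2^{-\sqrt{2D}}.$$

*Proof.* Let $r\ge0$ be the largest integer with $r(r+3)\le2D$. Then $\sqrt{2D}-\frac52<r\le\sqrt{2D}$. Define $\theta_r=1$, and $\theta_j=2^{r-j}\theta_{j+1}$ for $0\le j<r$.

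For $j=r,r-1,\dots,0$ we raise the weights so that the following holds: every column in a pool of height at least $j$ has weight one, or gain at most $\theta_j\alpha$.

For $j=r$, give weight one to all winners of games of height at least $r$. There are fewer than $2p\,2^{-r}$ such games, so subadditivity gives $f(x)\le2p\,2^{-r}k\alpha$. The required property follows from Lemma 2.2.

For $j<r$, apply Lemma 2.4 to each winner set of height $j$, with
$$\gamma=\theta_{j+1}\alpha,\qquad1/w=(2^{r-j}-1)\theta_{j+1}.$$
The losers of height $j$ then have gain at most $\gamma+\alpha/w=\theta_j\alpha$. The increase in $f(x)$ is at most
$$\frac p{2^j}\cdot\frac{k\alpha}{2^{r-j}-1}\le2p\,2^{-r}k\alpha.$$

Finally, $\theta_0=2^{r(r+1)/2}\le p\,2^{-r}$. Lemma 2.3 gives $\Lambda\le(2r+3)p\,2^{-r}$, which implies the claim. ∎

**Theorem 4.2.** *Let $p=2^D$ with $D\ge7$, and let $k$ be a multiple of $p$. There are matrices with $p$ blocks of at most $2k$ columns for which*

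*(a) every binary tournament of interchange games has $\Lambda\ge p\,2^{-\sqrt{2D}}/(15D)$;*

*(b) every binary tournament of greedy games has $\Lambda\ge p\,2^{-2\sqrt D}/(16D)$.*

*Proof.* See Appendix A.3. ∎

For $p=k$, the loss factor is $k^{1-o(1)}$ on a matrix with at most $2k^2$ columns. By comparison, the single longest column of $X$ already has $f\ge f^*/k$.

## 5. Flat tournaments

A flat tree has depth $p$, so repeated damping is of little use. Instead we show that the matrices $M(S_j)$ of successive winner sets change slowly (Section 5.1), and that the resulting bound is attained (Section 5.2).

### 5.1. Upper bound

The proof constructs one matrix that dominates a damped copy of every $M(S_j)$. Its determinant is controlled by a telescoping sum of log-determinant divergences, a device familiar from online learning.

**Theorem 5.1.** *A flat tournament of interchange games satisfies $\Lambda\le9p^{2/3}$.*

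*Proof.* Let $S_j$ win game $j$, and abbreviate $M_j=M(S_j)$ and $f_j=f(S_j)$. Set
$$\lambda=p^{2/3},\qquad w=e^{-2\alpha\lambda}/\lambda.$$
For $2\le j\le p$ let
$$C_j=M_j^{-1/2}(M_{j-1}-M_j)M_j^{-1/2},$$
and let $G_j\succeq0$ be the positive part of $C_j$. The columns in $S_{j-1}-S_j$ lose game $j$, and $M_{j-1}-M_j\preceq\sum_{y\in S_{j-1}-S_j}v_yv_y^T$. So Lemma 2.2 gives
$$\operatorname{tr}G_j\le\sum_{y\in S_{j-1}-S_j}\ell_y(S_j)\le k(e^\alpha-1).\tag{4}$$

*Step 1: A dominating matrix.* Define, backwards in time,
$$\Omega_p=M_p,\qquad\Omega_{j-1}=\Omega_j+wM_j^{1/2}G_jM_j^{1/2}.$$
Since $G_j\succeq C_j$, induction gives
$$\Omega_j\succeq(1-w)I+wM_j.\tag{5}$$
Thus $\Omega_1\succeq M_p$, and $\Omega_1\succeq wM_j$ for all $j$.

Every $y\notin S_p$ loses some game. Lemma 2.2 and (3) imply $\log(1+v_y^T\Omega_1^{-1}v_y)\le3\lambda\alpha$. By Lemma 2.3,
$$f^*\le\log\det\Omega_1+3\lambda k\alpha.\tag{6}$$

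*Step 2: Only a few directions matter.* Let $P_j$ be the orthogonal projector onto the eigenvectors of $M_j$ with eigenvalues above $w^{-1/2}$. Since $M_j\succeq I$ and $\log\det M_j\le k\alpha$, the rank of $P_j$ is at most
$$d=\frac{2k\alpha}{\log(1/w)}\le\min\left\{\frac k\lambda,\ \frac{2k\alpha}{\log\lambda}\right\}.\tag{7}$$
From (5) follows
$$H_j:=wM_j^{1/2}\Omega_j^{-1}M_j^{1/2}\preceq wM_j\big((1-w)I+wM_j\big)^{-1}\preceq\sqrt w\,I+P_j.$$
Let $L_j$ be the sum of $\log(1+\mu)$ over the $\lfloor d\rfloor$ largest eigenvalues $\mu$ of $G_j$. The matrix $G_j^{1/2}P_jG_j^{1/2}\preceq G_j$ has rank at most $d$. Therefore
$$\log\det\Omega_{j-1}-\log\det\Omega_j=\log\det\big(I+G_j^{1/2}H_jG_j^{1/2}\big)\le L_j+\sqrt w\operatorname{tr}G_j.$$
By (4), the last terms sum to at most
$$p\sqrt w\,k(e^\alpha-1)=\lambda k\,e^{-\alpha\lambda}(e^\alpha-1)\le\lambda k\alpha.$$
Inserting this into (6) gives
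$$f^*\le(1+4\lambda)k\alpha+\sum_{j=2}^pL_j.$$
It remains to show $\sum_jL_j\le4\lambda k\alpha$.

*Step 3: The case $\alpha\le1$.* Pair each $y\in S_{j-1}-S_j$ with a distinct $i\in S_j-S_{j-1}$. With leverages taken at $S_j$, Lemma 2.2 gives
$$\ell_y-\ell_i\le\frac{\ell_y^2}{1+\ell_y}\le e^\alpha+e^{-\alpha}-2\le2\alpha^2.$$
Hence $\operatorname{tr}C_j\le2k\alpha^2$. Summing over all eigenvalues $\mu$ of $C_j$ gives
$$\sum_\mu\big(\mu-\log(1+\mu)\big)=\operatorname{tr}C_j+f_j-f_{j-1}\le2k\alpha^2+f_j-f_{j-1}.$$
Every summand is non-negative, and for $\mu\ge0$ it is at least $\frac12\log^2(1+\mu)$. The Cauchy-Schwarz inequality implies
$$L_j^2\le2d\,(2k\alpha^2+f_j-f_{j-1}).$$
The differences telescope. By Cauchy-Schwarz again and (7),
$$\Big(\sum_jL_j\Big)^2\le2dp\,(2pk\alpha^2+k\alpha)\le\left(\frac{4p^2}\lambda+\frac{4p}{\log\lambda}\right)k^2\alpha^2\le11\lambda^2k^2\alpha^2.$$
The last inequality uses $p^2=\lambda^3$ and $p\ge2$.

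*Step 4: The case $\alpha>1$.* Concavity of the logarithm, (4) and $d\le k/\lambda$ give
$$L_j\le\frac k\lambda\log\big(1+\lambda(e^\alpha-1)\big)\le\frac k\lambda(\alpha+\log\lambda).$$
Thus $\sum_jL_j\le\sqrt\lambda\,(1+\log\lambda)k\alpha\le2\lambda k\alpha$. ∎

### 5.2. Lower bound

The order in Theorem 5.1 is attained even if every game is solved exactly.

**Theorem 5.2.** *Let $p$ and $k\ge p^2$ be powers of two, with $p$ sufficiently large. There is a matrix with $p$ blocks of $k$ columns for which the flat tournament of exact games has $\Lambda\ge p^{2/3}/100$.*

*Proof.* See Appendix A.4. ∎

## 6. Possible directions for future work

Three cases remain open. The first is the flat tournament of greedy games, where (2) is not available. The second is the flat tournament in which each interchange game starts from the previous winners. Theorem 5.1 covers it, but the matrix in Theorem 5.2 does not show sharpness for that start. The third is the constant in the exponent for greedy binary tournaments, which lies between $\sqrt2$ and $2$.

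## Appendix A. Proofs of the lower bounds

We first give two determinant inequalities (Lemmas A.1 and A.2). Then we give two ways to force the outcome of a game, one for interchange games (Lemma A.3) and one for greedy games (Lemma A.4). Columns are specified by their vectors $v_i$.

**Lemma A.1.** *For sets $S$ and $W$ of $k$ columns,*
$$f(S)\le f(W)+\sum_{i\in S-W}\ell_i(W)-\sum_{i\in W-S}\ell_i(W).$$
*In particular, $W$ is the unique maximizer in a pool if all its members have larger leverage $\ell_i(W)$ than all other columns of the pool.*

*Proof.* This is the tangent inequality for the concave function $f(x)$. ∎

**Lemma A.2.** *Let $U$ be a subspace of dimension at most $d$, and split $v_i=u_i+z_i$ with $u_i\in U$ and $z_i\perp U$. Let $f_u$ and $f_z$ be the function $f$ for the vectors $u_i$ and $z_i$. Then $f\le f_u+f_z$. If $|S|=k$ and $\|u_i\|^2\le a$ for $i\in S$, then*
$$f(S)\le d\log(1+ka/d)+\sum_{i\in S}\|z_i\|^2.$$

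*Proof.* The first claim is Fischer's inequality. For the second, bound $f_u$ by the arithmetic-geometric mean inequality and $f_z$ by a trace. ∎

For the next lemma, partition the columns into *groups*, and give column $i$ a *bonus* $c_i\ge0$ and a *mass* $\delta_i\ge0$. With orthonormal vectors $e_i$ for the columns and $e_\Gamma$ for the groups, set
$$v_i=\sqrt{e^{c_i}-1}\;e_i+\sqrt{e^{c_i}\delta_i}\;e_\Gamma,\qquad i\in\Gamma.$$
Then $X^TX$ is block diagonal, and each block is diagonal plus rank one. Hence
$$f(S)=\sum_{i\in S}c_i+\sum_\Gamma\log\Big(1+\sum_{i\in S\cap\Gamma}\delta_i\Big).\tag{8}$$

**Lemma A.3.** *Let a pool meet $k/h$ groups, where $h\ge4$. Suppose that in each of them it contains $h$ "favorites" with bonus at least $c+\tau$, and at least half of these have mass $\delta>0$. Suppose all other columns of the pool have bonus $c$ and mass $\delta'$, where $\delta\le\delta'\le\tau h\delta/4$. Then the favorites win every interchange game.*

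*Proof.* Any other set of $k$ columns contains as many non-favorites as it misses favorites. So in some group it contains at least one non-favorite, and at least as many non-favorites as it misses favorites there.

Remove one non-favorite of this group. The remaining mass in the group is at least $(h/2-1)\delta\ge h\delta/4$, so (8) decreases by less than $c+\tau$. Adding any missing favorite increases (8) by at least $c+\tau$. Thus the set admits an improving swap. ∎

For the last lemma, let $R\ge2$, let $\mathbf 1\in\mathbb R^R$ be the vector of ones, and let $\Pi=\mathbf 1\mathbf 1^T/R$. The vector of *level* $0$ is $\mathbf 1/\sqrt R$. The vectors of level $j\ge1$ are the columns of
$$B_j=2^{j/2}\big(I-\Pi+R^{-(j-1)/2}\,\Pi\big).$$
They have squared norm at most $2^j$, and their component along $\mathbf 1$ has squared norm $(2/R)^j$.

**Lemma A.4.** *Let $j\ge1$ and $k=qh$, where $R$ divides $h$. In each of $q$ orthogonal copies of $\mathbb R^R$, take $h/R$ duplicates of every vector of level $j$, and call this set $W_j$. If a pool consists of $W_j$, vectors of level $j-1$ in these copies, and zero vectors, then $W_j$ wins every greedy game.*

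*Proof.* Every column outside $W_j$ has the form $B_jz$, with $z\ge0$ entrywise and $\|z\|<1$. This is clear for zero vectors. For $j=1$ we have $z=\mathbf 1/\sqrt{2R}$. For $j\ge2$, $z$ is a column of $2^{-1/2}(I+(\sqrt R-1)\Pi)$, so $\|z\|^2=1-1/(2R)$.

Suppose that only members of $W_j$ have been chosen so far, but not all of them. In one copy of $\mathbb R^R$, let the $i$th column of $B_j$ have been chosen $n_i$ times. The leverage of $B_jz$ is $z^TKz$, where
$$K=\big(B_j^{-2}+\operatorname{diag}(n_i)\big)^{-1}.$$
Here $B_j^{-2}=2^{-j}I+b\mathbf 1\mathbf 1^T$ with $b\ge0$. With $s_i=1/(2^{-j}+n_i)$, the Sherman-Morrison formula gives
$$K=\operatorname{diag}(s)-\frac{b\,ss^T}{1+b\mathbf 1^Ts},\qquad K_{ii}-K_{ll}=(s_i-s_l)\left(1-\frac{b(s_i+s_l)}{1+b\mathbf 1^Ts}\right).$$
The off-diagonal entries of $K$ are non-positive. So every column outside $W_j$ in this copy has leverage $z^TKz<\max_iK_{ii}$. The maximum is attained where $n_i$ is smallest.

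If this copy has an unchosen member of $W_j$, then $\max_iK_{ii}$ is the leverage of such a member. Otherwise, $\max_iK_{ii}$ equals the common value of $\ell_i(W_j)$ for $i\in W_j$. This is at most the current leverage of an unchosen member in another copy. In both cases, the next pivot belongs to $W_j$. ∎

### A.1. Proof of Theorem 3.2

We may assume $p\le k$, since further blocks can consist of zero vectors. Let $q=k/p$.

(a) Each block has $q$ groups. Each group has one column with bonus $0$ and mass $1$, and $p$ favorites with bonus and mass $\tau=\delta=2/\sqrt p$. By Lemma A.3, only favorites survive the first round. So (8) bounds the value by $4k/\sqrt p$. The $k$ other columns give $f^*\ge k\log2$.

For $p\ge64$, a favorite has gain at most $4/\sqrt p<\log2$. Then greedy games choose the other columns first, and these are optimal. This proves Remark 3.3.

(b) Let $R$ be the power of two with $\sqrt{p/\log p}\le R<2\sqrt{p/\log p}$. Each block consists of $W_1$, with $h=p$, and the $q$ vectors of level $0$. Embed the blocks so that they share the $q$ copies of $\mathbf 1^\perp$, which span a subspace $U$, while all $pq$ copies of $\mathbf 1$ are mutually orthogonal.

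The vectors of level $0$ give $f^*\ge k\log2$. By Lemma A.4, none of them survives. Lemma A.2 bounds the value by
$$\frac{kR}p\log\left(1+\frac{2p}R\right)+\frac{2k}R=O\left(k\sqrt{\frac{\log p}p}\right).\qquad∎$$

### A.2. Proof of Theorem 3.4

Let $q=k/p\ge\log k$ and $d=\lceil k/\sqrt{p\log p}\,\rceil>q$. Consider the squared norm of the projection of a fixed unit vector onto a uniformly random $q$-dimensional subspace of $\mathbb R^d$. For $\beta>1$, it exceeds $\beta q/d$ with probability at most $\exp(\frac q2(1-\beta+\log\beta))$ [4, Lemma 2.2]. For $\beta=12$ this probability is less than $k^{-4}$.

A union bound over at most $p^4q\le k^4$ pairs therefore yields $p^2$ orthonormal $q$-frames in $\mathbb R^d$ with the following property. Each frame vector has squared projection at most $12q/d$ onto the span of every other frame.

Let $U,Y_1,\dots,Y_p$ be mutually orthogonal, with $\dim U=d-q$ and $\dim Y_b=q$. For block $b$, choose one *hidden* frame uniformly at random. The block consists of the images of all $p^2q$ vectors under an isometry $\mathbb R^d\to U\oplus Y_b$ that maps the hidden frame into $Y_b$. Finally, multiply $X$ on the left by a uniformly random orthogonal matrix. The hidden frames give $f^*\ge k\log2$.

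The Gram matrix of a block does not depend on the hidden frames. Because of the random rotation, neither does the distribution of its columns. So the rule keeps on average $k/p^2$ hidden columns per block. Lemma A.2 gives
$$\mathbb Ef(S)\le d\log(1+k/d)+\frac{12kq}d+\frac kp=O\left(k\sqrt{\frac{\log p}p}\right).$$
Some realization of $X$ satisfies this bound in expectation over the rule alone. ∎

### A.3. Proof of Theorem 4.2

(a) Let $r=\lceil\sqrt{2D}\,\rceil\le D-1$, $\tau=2^{r+2}/p$ and $h_j=p/2^j$. Each block has $k/p$ groups. Each group has

- one column of class $0$,
- $h_{j-1}/2$ columns of class $j$, for $1\le j<r$, and
- $h_{r-1}$ columns of class $r$.

Class $j$ has bonus $j\tau$ and mass $\delta_j$, where $\delta_0=1$ and $\delta_{j+1}=2^{j-r}\delta_j$.

For $j<r$, the classes above $j$ contain $h_j\ge4$ columns per group, at least half of them in class $j+1$. Also $\delta_{j+1}\le\delta_j=\tau h_j\delta_{j+1}/4$. By Lemma A.3 and induction, the games of height $j$ eliminate exactly class $j$.

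A game of height less than $r$ involves at most $2^{r-1}k/p$ groups. By (8), its winners have
$$f\le kr\tau+2^{r-1}(k/p)\log(1+p).$$
Higher games see only class $r$, with mass $\delta_r=2^{-r(r+1)/2}\le1/p$. Their winners have $f\le kr\tau+k/p$. So the value is at most $5D\,2^rk/p$. Class $0$ gives $f^*\ge k\log2$, and the claim follows.

(b) Let $r=\lceil\sqrt D\,\rceil$, $R=2^{r+1}$, $h=p/2^r$ and $q=k/h$. Since $D\ge2r+1$, $R$ divides $h$.

Each of the $h$ subtrees of height $r$ receives $q$ copies of $\mathbb R^R$. As in A.1(b), the subtrees share the copies of $\mathbf 1^\perp$ and have mutually orthogonal copies of $\mathbf 1$.

In each subtree, place the $q$ vectors of level $0$ in one block. For $1\le j\le r$, the ancestor of height $j$ of this block has one child that does not contain the block. Place $W_j$ in a single block belonging to that child. Fill all blocks to $k$ columns with zero vectors.

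By Lemma A.4 and induction, $W_j$ wins the ancestor of height $j$. So only $W_r$ leaves the subtree. A game inside a subtree takes place in dimension $qR$. In a higher game, each vector has squared distance $(2/R)^r\le1/p$ from the shared subspace. In both cases, Lemma A.2 bounds $f$ by
$$qR\log\left(1+\frac{2^rk}{qR}\right)+\frac kp\le\frac kp\left(2^{2r+1}D\log2+1\right)\le\frac kp\,2^{2r+2}D\log2.$$
The vectors of level $0$ give $f^*\ge k\log2$. ∎

### A.4. Proof of Theorem 5.2

The winners cover a slowly moving window of coordinates, and each valuable column arrives just when its coordinate is best covered. A second, shared component makes it unprofitable to mix old and new winners.

Let $q=2k/p$, $r=\lceil p^{1/3}\rceil$ and $\epsilon=2(\log p)/r$. Let $\rho$ be the power of $\frac12$ with
$$60\,p^{-2/3}\log p\le\rho<120\,p^{-2/3}\log p,$$
and let $d=\rho k$. For large $p$, we have $\epsilon\le1$ and $2d+2rq\le k$. Write $k=2^t$, and let $H_{ai}=(-1)^{a\cdot i}/\sqrt k$, for $a,i\in\mathbb F_2^t$, be the orthogonal Hadamard matrix.

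*Step 1: A set of rows.* There is a set $A\subset\mathbb F_2^t$ of size $d$ such that every $\xi\ne0$ equals $a+a'$ for at least $\rho^2k/8$ ordered pairs in $A$.

To see this, include each element with probability $\rho/2$. The number of pairs for $\xi$ is twice a binomial variable with mean $\rho^2k/8$. By the Chernoff bound, some $\xi$ has too few pairs with probability at most $ke^{-\rho^2k/64}$. This is below $\frac12$ for large $p$, since $\rho^2k\ge k^{1/3}$. The set has at most $d$ elements with probability at least $\frac12$. Take an outcome with both properties, and enlarge it to size $d$.

Let $A_0$ be the $d$ elements of $\mathbb F_2^t$ supported on the first $\log_2d$ coordinates.

*Step 2: The blocks.* For $1\le j\le p/2$, block $2j-1$ is a set $W_j$ of $k$ vectors $(u_i,z_i)$, indexed by $i\in\mathbb F_2^t$.

The shared parts $u_i$ lie in $\mathbb R^d$. For odd $j$, let $u_i=(H_{ai})_{a\in A}$. For even $j$, let $u_i$ be $\sqrt\rho$ times the coordinate vector indexed by the first $\log_2d$ bits of $i$. In both cases $\|u_i\|^2=\rho$ and $\sum_iu_iu_i^T=I$. The rows of the matrix $[u_i]$ lie in the span of the Hadamard rows indexed by $A\cup A_0$.

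The coordinates of the $z_i$ form cohorts of size $q$, numbered $c=1-r,\dots,p/2+r$. Set
$$\mu_{jc}=\exp\big(\epsilon\max\{r-|j-c|,0\}\big).$$
For each $j$, assign distinct rows $a\notin A\cup A_0$ to the $(2r-1)q$ coordinates with $\mu_{jc}>1$. The entry of $z_i$ in such a coordinate is $\sqrt{\mu_{jc}-1}\,H_{ai}$. All other entries vanish.

By orthogonality of the rows, $M(W_j)$ is diagonal, with entries $2$ on $\mathbb R^d$ and $\mu_{jc}$ on cohort $c$. Hence, independently of $j$,
$$f(W_j)=d\log2+q\epsilon r^2\le92\,kp^{-2/3}\log p.\tag{9}$$

Block $2j$ consists of the $q$ coordinate vectors of cohort $j$, multiplied by $\sqrt p$, and $k-q$ zero vectors. The even blocks give $f^*\ge k\log(1+p)$.

*Step 3: The set $W_j$ defeats block $2j$.* Since $\mu_{jj}=p^2$, the columns of block $2j$ have leverage at most $1/p$ at $W_j$. The members of $W_j$ have leverage at least $\rho/2>1/p$. Apply Lemma A.1.

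*Step 4: Mixtures lose.* Let $S\subset W_{j-1}\cup W_j$ have $k$ columns. Let $J\subset\mathbb F_2^t$ index those from the set with odd subscript, and assume $s=\min\{|J|,k-|J|\}>0$.

First apply Lemma A.1 to $f_z$, at whichever of $W_{j-1}$ and $W_j$ is closer to $S$. Between these two sets, $r$ cohorts rise by a factor $e^\epsilon$ and $r$ cohorts fall by that factor. So the leverage of an outside column exceeds that of an inside column by $(q/k)\,r\,(e^\epsilon+e^{-\epsilon}-2)\le4r\epsilon^2/p$. Thus
$$f_z(S)\le q\epsilon r^2+16\,s\,p^{-4/3}\log^2p.$$

Next write $I+\sum_{i\in S}u_iu_i^T=2(I+E)$. Then $\operatorname{tr}E=0$ and $\|E\|_2\le\frac12$. Since $\log(1+\mu)\le\mu-\mu^2/3$ for $|\mu|\le\frac12$,
$$f_u(S)\le d\log2-\|E\|_F^2/3.$$
The off-diagonal entries of $2E$ are $\varphi(a+a')$, where $\varphi(\xi)=\frac1k\sum_{i\in J}(-1)^{\xi\cdot i}$. Parseval's identity gives
$$\sum_{\xi\ne0}\varphi(\xi)^2=\frac{|J|(k-|J|)}{k^2}\ge\frac s{2k}.$$
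Step 1 now implies $\|E\|_F^2\ge\rho^2s/64$. Since $\rho^2/192>16\,p^{-4/3}\log^2p$, Lemma A.2 gives
$$f(S)<f(W_j)=f(W_{j-1}).$$

*Step 5: Breaking the tie.* Multiply the vectors of $W_j$ by $1+j\zeta$, with $\zeta>0$ small. Then $f(W_j)>f(W_{j-1})$, and the finitely many strict inequalities from Steps 3 and 4 persist. So $W_j$ is the unique maximizer in games $2j-1$ and $2j$. By (9), the value of the tournament is at most $100\,kp^{-2/3}\log p$. ∎

## References

[1] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause, *Streaming submodular maximization: massive data summarization on the fly*, KDD, 2014.

[2] R. Barbosa, A. Ene, H. L. Nguyen, and J. Ward, *The power of randomization: distributed submodular maximization on massive datasets*, ICML, 2015.

[3] P. Businger and G. H. Golub, *Linear least squares solutions by Householder transformations*, Numer. Math., 7 (1965), pp. 269–276.

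[4] S. Dasgupta and A. Gupta, *An elementary proof of a theorem of Johnson and Lindenstrauss*, Random Structures Algorithms, 22 (2003), pp. 60–65.

[5] J. W. Demmel, L. Grigori, M. Gu, and H. Xiang, *Communication avoiding rank revealing QR factorization with column pivoting*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 55–89.

[6] J. Gillenwater, A. Kulesza, and B. Taskar, *Near-optimal MAP inference for determinantal point processes*, NIPS, 2012.

[7] S. Gollapudi, S. Mahabadi, and V. Sivashankar, *Composable coresets for determinant maximization: greedy is almost optimal*, NeurIPS, 2023.

[8] M. Gu and S. C. Eisenstat, *Efficient algorithms for computing a strong rank-revealing QR factorization*, SIAM J. Sci. Comput., 17 (1996), pp. 848–869.

[9] P. Indyk, S. Mahabadi, M. Mahdian, and V. Mirrokni, *Composable core-sets for diversity and coverage maximization*, PODS, 2014.

[10] P. Indyk, S. Mahabadi, S. Oveis Gharan, and A. Rezaei, *Composable core-sets for determinant maximization problems via spectral spanners*, SODA, 2020.

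[11] I. C. F. Ipsen and A. K. Saibaba, *Revisiting column subset selection through the lens of submodularity*, arXiv:2607.13823, 2026.

[12] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie, *Combinatorial algorithms for optimal design*, COLT, 2019.

[13] B. Mirzasoleiman, A. Karbasi, R. Sarkar, and A. Krause, *Distributed submodular maximization: identifying representative elements in massive data*, NIPS, 2013.

[14] V. Mirrokni and M. Zadimoghaddam, *Randomized composable core-sets for distributed submodular maximization*, STOC, 2015.
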